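# Self-Rewarding Beyond Sharpening: From Just Above Chance to Optimal Accuracy in Linear Softmax Models with Gaussian Features

Claude

*Autonomous unpublished manuscript*

## Abstract

A self-rewarding model is retrained repeatedly with its current log-likelihood as the reward. Existing guarantees show that such a model becomes confident. We prove that it can also become correct.

We study autoregressive linear softmax models in which the features of the correct token are shifted along an unknown direction and every token carries independent Gaussian noise of unknown covariance. The update is the square-loss DPO step, linearized when features depend on earlier tokens, with small steps and a cap on the variance of the logits. From any base model that is better than chance per token, the loop reaches the most accurate direction in the class, up to an error $\widetilde O(\sqrt{d/n})$ and a term that decays exponentially in the number of rounds. The bound is independent of the response length $H$.

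Updating the judge is essential. From a sufficiently weak base model, the same loop with a frozen judge has accuracy at most $2^{-H}$, and with a perfect outcome verifier it needs exponentially many samples to move. For prefix-independent features that encode correctness exactly, we also prove recovery under arbitrarily dependent sub-Gaussian noise, starting a constant factor above chance.

## 1 Introduction

Post-training usually relies on human preferences or on a verifier. Self-rewarding language models replace both with the model's own judgment, refreshed after every round (Yuan et al., 2024). In the simplest version, the reward of a response is its log-probability under the current model.

The standard explanation for the resulting gains is *sharpening*: training moves probability onto responses that the base model already ranks highest (Huang et al., 2025; He et al., 2026). On this account, a base model whose top response is wrong stays wrong.

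Fu et al. (2026) put forward a stronger thesis, that iteration overcomes a poor initialization. Their theorem bounds the probability that the final model lacks confidence in *its own* top response. Every deterministic model passes that test, whatever it outputs. This leaves open whether the loop can replace wrong answers by right ones, and whether refreshing the judge contributes anything.

We answer both questions affirmatively in a planted model, where one unknown feature direction carries a noisy signal of correctness.

- **Limitations of Fixed Judges.** With Gaussian features and a sufficiently weak base model, the loop with a frozen judge has accuracy at most $2^{-H}$. With a perfect outcome verifier it stalls (Theorem 4.1).
- **Finite-Sample Guarantees for Correctness.** In the same model, with small steps and capped logit variance, self-rewarding approaches optimal accuracy from every better-than-chance base model. This holds for every signal strength and every vocabulary of size at least three (Theorem 5.1). The noise covariance need not be known (Corollary 5.5).
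- **The Mechanism.** When the norm constraint binds, the update stops rescaling the parameters and starts rotating them. A new entropy inequality shows that, for Gaussian features, it rotates them toward the truth (Theorem 5.2).
- **Beyond Gaussian Noise.** For additive features that encode correctness exactly, sub-Gaussian tails suffice, provided the base model is a constant factor above chance (Theorem 6.1).

## 2 Related Work

**Self-Rewarding and Sharpening.** Huang et al. (2025) take the base model's most likely response as the target and bound the cost of learning it in terms of coverage. Tomihari and Sato (2026) study distillation of a power of the base distribution. Fu et al. (2026) analyze the iterated loop used here, with self-confidence as the goal. He et al. (2026) argue that intrinsic rewards sharpen the initial distribution and reinforce its errors. Ding (2026) studies how coupling across tasks causes collapse. Our theorems concern accuracy on a task that the base model almost never solves.

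**Guarantees for Self-Training.** The closest results concern binary classification. Frei et al. (2022) reach the Bayes error under rotationally symmetric noise, from an initial error below a small constant. Chen et al. (2020) show that entropy minimization removes Gaussian spurious features from a sufficiently accurate classifier. Oymak and Gulcu (2020) relate self-training to power iteration and list the multiclass case as future work.

Our main theorem treats any number $V\ge3$ of tokens, anisotropic noise, and any positive initial advantage. It uses only rewards for whole responses.

## 3 Preliminaries

**Notations and Setup.** Prompts are drawn as $x\sim\mu$. Responses lie in $\mathcal V^H$, where $V=|\mathcal V|\ge3$. A task is an arbitrary function $f(x,s)\in\mathcal V$ that gives the correct token after the prefix $s$. Iterating $f$ yields the correct response $y^\circ(x)$. The model is

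$$\pi_\theta(v\mid x,s)\propto\exp\langle\theta,\phi(x,s,v)\rangle,\qquad\theta\in\mathbb R^d,\quad\|\theta\|\le B.$$

The features are *additive* if they depend on $s$ only through its length. Then $\pi_\theta$ is a linear softmax over whole responses, as in Fu et al. (2026), except that we allow unbounded features.

**Model Update via DPO.** In round $t$, draw $n$ fresh prompts $x_i$ and two independent responses $y_i,y_i'$ to each from $\pi_t=\pi_{\theta_t}$. Given a reward $r_t$, set

$$S_i=\nabla_\theta\log\frac{\pi_\theta(y_i\mid x_i)}{\pi_\theta(y_i'\mid x_i)}\Big|_{\theta=\theta_t},\qquad\Delta r_i=r_t(x_i,y_i)-r_t(x_i,y_i'),$$

$$\theta_{t+1}\in\arg\min_{\|\theta\|\le B}\ \sum_{i=1}^n\big(\beta\langle\theta-\theta_t,S_i\rangle-\Delta r_i\big)^2.\tag{1}$$

For additive features, (1) is exactly the square-loss DPO update of Fu et al. In general it is the Gauss–Newton form of that update (Gao et al., 2024). We write $\eta=1/\beta$ and $\widehat F=(2nH)^{-1}\sum_iS_iS_i^\top$.

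**Three Judges.** *Self-rewarding* uses $r_t=\log\pi_t$. The *frozen judge* uses $r_t=\log\pi_0$. The *verifier* uses $r_t=\mathbb 1\{y=y^\circ(x)\}$.

**Assumption 3.1 (Gaussian Features).** For an unknown unit vector $u$ and some $m>0$,

$$\phi(x,s,v)=m\,\mathbb 1\{v=f(x,s)\}\,u+\xi(x,s,v).$$

For each fixed $s$, condition on $f(x,s)$ and on the values of $f$ and $\phi$ at all proper prefixes of $s$. Then the vectors $\xi(x,s,v)$, $v\in\mathcal V$, are independent $N(0,\Sigma)$. The features are whitened:

$$\Gamma:=\Sigma+(m^2/V)\,uu^\top=I.\tag{2}$$

The matrix $\Gamma$ is the expected sample covariance of the features across the vocabulary. So the constraint in (1) caps the variance of the logits, and this covariance reveals nothing about $u$. Any invertible $\Gamma$ reduces to (2) by a change of coordinates. Note that $m\le\sqrt V$, with equality when direction $u$ is free of noise.

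**Accuracy.** Let $c$ be the cosine of the angle between $\theta$ and $u$. Greedy decoding chooses the correct token with probability

$$\operatorname{acc}(c)=\mathbb E_{g\sim N(0,1)}\,\Phi\Big(g+\frac{mc}{\sqrt{1-m^2c^2/V}}\Big)^{V-1},\tag{3}$$

where $\Phi$ is the normal distribution function. It outputs $y^\circ(x)$ with probability $\operatorname{acc}(c)^H$.

The function $\operatorname{acc}$ is strictly increasing, and $\operatorname{acc}(0)=1/V$. Thus *better than chance* means $c>0$, and the best accuracy in the class is $\operatorname{acc}(1)$. Since $u$ is an eigenvector of $\Sigma$, this is also the Bayes accuracy for a uniformly placed correct token.

**Standing Conditions.** Let $w_t=\theta_t/B$ and $c_t=\langle w_t,u\rangle$. For $T$ rounds and a failure probability $\rho\in(0,1)$, define

$$K=V(B+B^{-1})(m+m^{-1})e^{Bm},\qquad\epsilon_n=\sqrt{\frac{d+\log(2T/\rho)}{n}}.$$

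Our Gaussian results assume

$$\|\theta_0\|=B,\qquad c_0>0,\qquad\beta\ge K^C,\qquad\epsilon_n\le c_0^2K^{-C},\tag{4}$$

where $C$ is a sufficiently large absolute constant. The quantity $K$ involves neither $d$, nor $H$, nor the quality of the base model.

## 4 Limitations of Fixed Judges and of Sharpening

We first show that a weak base model defeats the natural alternatives to self-rewarding.

**Theorem 4.1 (Fixed Judges Fail).** *Suppose Assumption 3.1 and (4) hold, and $c_0\le K^{-C}$.*

1. *Run (1) with the frozen judge. With probability at least $1-\rho$, every $t\le T$ satisfies $\|w_t-w_0\|\le c_0/2$. Each of these models outputs $y^\circ(x)$ with probability at most $2^{-H}$, under sampling and under greedy decoding.*
2. *Run (1) with the verifier. Then $\theta_T=\theta_0$ with probability at least $1-\rho-2nT\,2^{-H}$.*
3. *A list of $N$ samples from $\pi_0$ contains $y^\circ(x)$ with probability at most $N2^{-H}$.*

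The next statement identifies when self-rewarding can change an answer.

**Proposition 4.2 (Realizable Rounds Only Sharpen).** *For arbitrary additive features, each self-rewarding round satisfies*

$$(\widehat F+\nu I)\,\theta_{t+1}=(1+\eta)\widehat F\theta_t\tag{5}$$

*for some $\nu\ge0$, and $\|\theta_{t+1}\|=B$ if $\nu>0$. If $\widehat F$ is invertible and $(1+\eta)\|\theta_t\|\le B$, then $\theta_{t+1}=(1+\eta)\theta_t$. The ranking of responses is then unchanged on every prompt.*

**Remark 4.3.** The condition $(1+\eta)\|\theta_t\|\le B$ puts the ideal sharpened model inside the class, as the realizability assumption of Fu et al. requires. Our gains occur after it fails. Equation (5) then favors directions in which the model's own samples vary most. It is a power iteration whose matrix changes with the model.

## 5 Finite-Sample Analysis of Correctness under Iterative Self-Rewarding

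**Theorem 5.1 (Self-Rewarding Reaches Optimal Accuracy).** *Suppose Assumption 3.1 and (4) hold, and $T\ge T_0:=\lceil\beta K^C/c_0^2\rceil$. Run (1) with $r_t=\log\pi_t$. With probability at least $1-\rho$, we have $\|w_T\|=1$ and*

$$\|w_T-u\|\le\alpha:=\exp\Big(-\frac{T-T_0}{\beta K^C}\Big)+K^C\sqrt{\frac{d+\log(2T/\rho)}{n}}.\tag{6}$$

*On this event, greedy decoding from $\pi_T$ outputs $y^\circ(x)$ with probability at least $\operatorname{acc}(1)^H-HK^C\alpha^2$.*

The bound has the form sought by Fu et al., a transient term plus a statistical term, and it now measures distance to the truth. The base model enters only through $T_0$ and the minimum sample size in (4). Its probability of generating a correct response does not appear.

The proof rests on the following inequality. Let $\mathcal E(z)$ be the Shannon entropy of $\operatorname{softmax}(z)$ for $z\in\mathbb R^V$.

**Theorem 5.2 (At Fixed Logit Variance, Entropy Falls as Accuracy Rises).** *For $V\ge3$, $B>0$ and $0<a<B\sqrt V$, let*

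$$G(a)=-\frac{d}{da}\,\mathbb E\,\mathcal E\Big(ae_1+\sqrt{B^2-a^2/V}\;g\Big),\qquad g\sim N(0,I_V).$$

*Then, up to absolute constants,*

$$\frac{a^2e^{-2a}}{V^8(1+B)^6}\ \lesssim\ G(a)\ \lesssim\ Va^2.$$

**Remark 5.3 (Why the Judge Must Move).** A model has a fixed budget of logit variance. It can spend that budget on raising the correct token or on noise. Either makes it more confident, and the two effects cancel to leading order. Theorem 5.2 says that the remainder always favors the correct token.

Self-rewarding follows this remainder, which is a drift of order $c_t^2$. A frozen judge feels the same drift, but it also pulls the model back toward $\theta_0$, including the noise in $\theta_0$. For a weak base model, that pull stops the drift almost immediately.

**Remark 5.4 (Proof Sketch).**

*Step 1. The entropy inequality.* We split $G$ into two terms. The first has the right sign by a monotone covariance. For the second, a Laplace transform makes the logits independent and reduces the claim to a bound on a third cumulant, whose extremal case is the log-gamma law.

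*Step 2. One round.* By symmetry, the population update rotates $w_t$ in the plane of $w_t$ and $u$, at a speed proportional to $G$. Sampling perturbs it by $\eta K^{O(1)}\epsilon_n$, for every $H$.

*Step 3. Iteration.* After $T_0$ rounds, $c_t\ge1/2$. The contraction rate is then independent of $c_0$.

**Corollary 5.5 (Unknown Covariance).** *Replace (2) by the assumption that $\Gamma$ is invertible, and define $m$, $B$ and $c_0$ in whitened coordinates. Let $\widehat\Gamma$ be the average, over $n$ further prompts, of the sample covariance of the $V$ first-token features. Replace the constraint in (1) by $\theta^\top\widehat\Gamma\theta\le\theta_0^\top\widehat\Gamma\theta_0$. Under the remaining conditions of Theorem 5.1, with a larger absolute constant $C$, its accuracy guarantee holds with probability at least $1-2\rho$.*

**Corollary 5.6 (Exponential Separation).** *Under Assumption 3.1, fix $V$ and $B=\|\theta_0\|$. Take $m=\sqrt V$, $\beta=K^C$ and $c_0=K^{-C}$. For $\delta\in(0,1)$, let $\ell=\log(VH/\delta)$. There are*

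$$T=O(1+\log\ell),\qquad n=O\big(\ell\,(d+\log(2T/\rho))\big)$$

*such that, with probability at least $1-\rho$, self-rewarding yields greedy accuracy at least $1-\delta$ on whole responses. All three failures in Theorem 4.1 hold for the same base model, $\beta$, $n$ and $T$. The implied constants depend only on $V$ and $B$.*

## 6 Extension to Non-Gaussian Features: The Light-Tailed Case

We now drop Gaussianity and all independence between tokens and positions. The update is the exact DPO step. We allow every $\beta\le1$, which includes the choice $\beta\approx n^{-1/2}$ of Fu et al.

Take $B=1$ and additive features. At each position $h$, number the tokens $1,\dots,V$ with the correct one first. Suppose that

$$\phi_{h,j}(x)=\sqrt V\,\mathbb 1\{j=1\}\,u+\xi_{h,j}(x),\qquad\xi_{h,j}\perp u,\qquad\sup_{\|e\|=1}\|\langle e,\xi_{h,j}\rangle\|_{\psi_2}\le L,\tag{7}$$

where $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm. The correctness feature has unit variance across the vocabulary. The noise may have larger variance and need not be centered.

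**Theorem 6.1 (Recovery under Light-Tailed Noise).** *Assume (7), $\beta\le1$ and $e^{-\sqrt V/4}\le\varepsilon\le1/2$. There is a constant $C_L$, depending only on $L$, with the following property. Suppose that tokens sampled from $\pi_0$ are correct with average probability at least $C_L/V$. Let*

$$T=\lceil C_L\log\log(V/\varepsilon)\rceil,\qquad n\ge C_LH^2V^3\,\frac{d+\log(2T/\rho)}{\varepsilon^2}.$$

*Run self-rewarding, and return the first $\pi_t$ for which at most an $\varepsilon$ fraction of the $nH$ sampled token pairs disagree. With probability at least $1-\rho$, this happens within $T$ rounds, and the returned model samples $y^\circ(x)$ with probability at least $1-C_LH\varepsilon$.*

**Remark 6.2.** The stopping rule uses no labels. The hypothesis also allows base models whose top token is almost always wrong. Take independent standard Gaussian noise on $u^\perp$, and a unit vector $\theta_0$ for which $\sqrt V\langle\theta_0,u\rangle$ is a large constant. For large $V$ the hypothesis holds, by the estimates in Appendix F. Yet the greedy token accuracy (3) tends to zero as $V\to\infty$.

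## 7 Conclusion

In the planted models studied here, training on the current log-likelihood corrects answers as well as sharpening them. The correction begins when the norm constraint binds, because parameters shared across prompts must then divide a fixed budget between signal and noise. With Gaussian features and small steps, any advantage over chance suffices. For weak base models, the effect disappears when the judge is frozen.

# Appendix

## Overview

Appendices A and B discuss further literature and the scope of the results. Appendix C proves Theorems 5.2 and 5.1. Appendices D, E and F prove Theorem 4.1, Proposition 4.2 and Theorem 6.1. Appendix G proves the corollaries.

## A Additional Related Work

**Entropy Minimization and Projection Pursuit.** Entropy minimization is a classical semi-supervised principle (Grandvalet and Bengio, 2004). Whitening the data and then seeking a non-Gaussian direction is the idea behind independent component analysis (Hyvärinen, 1999). Skewness can identify a discriminant direction (Loperfido, 2013), and Wang et al. (2020) design a loss with a benign landscape for two stretched clusters. Our analysis shows that the self-rewarding update performs a search of this kind. The spectral filtering in (5) is related to that of repeated self-distillation (Mobahi et al., 2020).

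**Iteration with External Feedback.** Kim et al. (2026) and Liu et al. (2026) prove benefits of repeated on-policy training. Their learners receive preferences or rewards from outside the model.

## B Limitation

The feature models are stylized. They have one correct token per step and one correctness direction shared by all steps. In the Gaussian model, that direction could also be estimated from third moments. The contribution is a guarantee for the self-rewarding loop itself.

The constants are not optimized, and $K$ grows exponentially in $Bm$. Theorem 5.1 needs small steps and a cap on logit variance. For prefix-dependent features it concerns the linearized update. The separation from a frozen judge is proved only under the hypotheses of Theorem 4.1. We prove nothing about learned features or about base models at or below chance.

## C Proof of Theorem 5.1: Self-Rewarding Reaches Optimal Accuracy

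The exponents in $K^{O(1)}$ are absolute and do not depend on $C$, which is chosen last. We use Prékopa's theorem (1973) that marginals of log-concave functions are log-concave. We also use the following bound (Vershynin, 2012, Theorem 5.39 and Remark 5.40).

**Fact C.1.** *Let $X_1,\dots,X_n\in\mathbb R^k$ be i.i.d., with $\|\langle e,X_1\rangle\|_{\psi_2}\le L$ for all unit $e$. If $n\ge k+\log(2/\rho)$, then with probability at least $1-\rho$,*

$$\Big\|\frac1n\sum_iX_iX_i^\top-\mathbb EX_1X_1^\top\Big\|\lesssim L^2\sqrt{\frac{k+\log(2/\rho)}{n}}.$$

### C.1 A Bound on a Third Cumulant

**Lemma C.2.** *Let $\sigma,\zeta>0$ and $\Lambda(b)=\log\mathbb E\exp(bz-\zeta e^z)$, where $z\sim N(0,\sigma^2)$. Then $-\Lambda''(b)^2\le\Lambda'''(b)\le0$ for all real $b$.*

*Proof.* Draw $z,z'$ independently from the density proportional to $\exp(bz-z^2/(2\sigma^2)-\zeta e^z)$. Put

$$M=(z+z')/2,\qquad D=z-z',\qquad Y=\log\cosh(D/2).$$

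The density of $(M,D)$ is proportional to

$$\exp\Big(2bM-\frac{M^2}{\sigma^2}-\frac{D^2}{4\sigma^2}-2\zeta e^{M+Y}\Big).\tag{8}$$

We have $\Lambda''(b)=\frac12\mathbb ED^2$. Differentiating in $b$ gives $\Lambda'''(b)=\operatorname{Cov}(D^2,M)$.

*Step 1: Removing $M$.* By (8),

$$\frac{d}{dY}\mathbb E[M\mid Y]=-\operatorname{Cov}(M,2\zeta e^{M+Y}\mid Y)\le0.$$

Changing variables to $M+Y$ gives

$$\frac{d}{dY}\mathbb E[M+Y\mid Y]=\frac{2}{\sigma^2}\operatorname{Var}(M\mid Y)\ge0.$$

Since $D^2$ increases with $Y$, it follows that

$$-\operatorname{Cov}(D^2,Y)\le\Lambda'''(b)\le0.\tag{9}$$

*Step 2: The log-gamma law.* Let $\Psi(x)=\sum_{k\ge0}(x+k)^{-2}$ be the trigamma function, and choose $x>0$ with $\Psi(x)=\Lambda''(b)$. Let $\mathbb E_*$ refer to independent $z,z'$ with density proportional to $\exp(xz-e^z)$. Their variance is $\Psi(x)$.

Under this law, $M+Y$ is independent of $D$, and $D$ has density $p_*\propto e^{-2xY}$. Hence

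$$\mathbb E_*D^2=\mathbb ED^2,\qquad\operatorname{Cov}_*(D^2,Y)=-\operatorname{Cov}_*(D^2,M)=-\Psi'(x).$$

*Step 3: Comparison.* We use a crossing argument of the type introduced by Karlin and Novikoff (1963). As a function of $q=D^2$,

$$Y(q)=\sum_{k\ge0}\log\Big(1+\frac{q}{(2k+1)^2\pi^2}\Big).$$

So $Y(q)$ is increasing and concave, and $qY(q)$ is convex. Therefore $\varphi(q)=(q-\mathbb ED^2)Y(q)$ is convex, and $q$ is a convex function of $Y$.

Let $p$ be the density of $D$ under (8). By Prékopa's theorem, $\log p$ is concave in $Y$, and so is $\log(p/p_*)$. Thus $\{p>p_*\}$ is an interval of values of $q$. It is bounded and nondegenerate, because $p$ has lighter tails than $p_*$ and both integrate to one.

Let $l$ be the affine function that agrees with $\varphi$ at the endpoints of this interval. Then $(\varphi-l)(p-p_*)\le0$ everywhere. Also, $l(D^2)$ has the same mean under both laws. Hence

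$$\operatorname{Cov}(D^2,Y)=\mathbb E\varphi(D^2)\le\mathbb E_*\varphi(D^2)=-\Psi'(x).$$

*Step 4: The trigamma inequality.* It remains to use the known inequality $\Psi^2+\Psi'\ge0$ (Alzer, 2004). For completeness, call its left side $P$. Then $P(\infty)=0$, and

$$P(x)-P(x+1)=\frac2{x^2}\Big(\Psi(x)-\frac1x-\frac1{2x^2}\Big)\ge0$$

by the trapezoid rule for a convex function. So $\operatorname{Cov}(D^2,Y)\le\Psi(x)^2=\Lambda''(b)^2$, and (9) finishes the proof. ∎

### C.2 Proof of Theorem 5.2

Let $\sigma^2=B^2-a^2/V$, $\tau=a/\sigma^2$ and $z=ae_1+\sigma g$. Write $(p_1,\dots,p_V)=\operatorname{softmax}(z)$. Differentiating the Gaussian expectation gives

$$G=-\mathbb E\,\partial_1\mathcal E(z)+\frac aV\sum_j\mathbb E\,\partial_{jj}\mathcal E(z).\tag{10}$$

*Step 1: The upper bound.* Every partial derivative of $p_j\log p_j$ of order at most three is $O(p_j(1+|\log p_j|))=O(1)$. So those of $\mathcal E$ are $O(V)$.

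Permutation symmetry and the identity $\sum_j\partial_j\mathcal E=0$ give $\mathbb E\,\partial_1\mathcal E(\sigma g)=0$. Put $\vartheta=\mathbb E\,\partial_{11}\mathcal E(\sigma g)$. Taylor expansion at fixed $\sigma$ yields

$$\mathbb E\,\partial_1\mathcal E(z)=a\vartheta+O(Va^2),\qquad\mathbb E\,\partial_{jj}\mathcal E(z)=\vartheta+O(Va).$$

The terms in $\vartheta$ cancel in (10), so $G\lesssim Va^2$.

*Step 2: A decomposition.* Define

$$A_k=\mathbb E[p_1p_2(z_1-z_2)^k],\qquad W=\mathbb E[p_2p_3(z_2-z_3)^2].$$

Since $-\partial_j\mathcal E=\sum_kp_jp_k(z_j-z_k)$, we have $-\mathbb E\,\partial_1\mathcal E=(V-1)A_1$. Gaussian integration by parts gives

$$-\sigma^2\sum_j\mathbb E\,\partial_{jj}\mathcal E=-\mathbb E\langle z-ae_1,\nabla\mathcal E\rangle=(V-1)\Big(A_2+\frac{V-2}2W-aA_1\Big).$$

Substituting in (10),

$$\frac V{V-1}\,G=\underbrace{(2+\tau a)A_1-\tau A_2}_{G_1}+(V-2)\underbrace{\Big(A_1-\frac\tau2W\Big)}_{G_2}.\tag{11}$$

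*Step 3: $G_1\ge0$.* Let $D=z_1-z_2\sim N(a,2\sigma^2)$, with density $\varrho$. It is independent of $R=e^{-(z_1+z_2)/2}\sum_{j\ge3}e^{z_j}$. Moreover $p_1p_2=k_R(|D|)$, where

$$k_R(l)=(2\cosh(l/2)+R)^{-2}$$

decreases on $l\ge0$.

Let $X>0$ have density $l\,(\varrho(l)-\varrho(-l))/a$, independently of $R$. This is the law of $\|ae_1+\sqrt2\sigma g'\|$ for $g'\sim N(0,I_3)$. Because $\varrho(l)/\varrho(-l)=e^{\tau l}$,

$$A_1=a\,\mathbb Ek_R(X),\qquad A_2=a\,\mathbb E[k_R(X)\,X\coth(\tau X/2)].$$

The second calculation with $1$ in place of $k_R$ gives $\tau\,\mathbb E[X\coth(\tau X/2)]=2+\tau a$. Therefore

$$G_1=-a\tau\,\mathbb E\operatorname{Cov}\big(k_R(X),\,X\coth(\tau X/2)\mid R\big)\ge0,$$

since $l\coth(\tau l/2)$ is increasing.

*Step 4: $G_2\ge A_1^2/3$.* The identity

$$\Big(\sum_je^{z_j}\Big)^{-2}=\int_0^\infty\zeta\prod_je^{-\zeta e^{z_j}}\,d\zeta$$

factorizes the expectations for each $\zeta$. The law of $z_1$ has density $e^{\tau z-\tau a/2}$ relative to $N(0,\sigma^2)$. With $\Lambda$ from Lemma C.2, which depends on $\zeta$, define

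$$\omega(d\zeta)=\zeta\exp\Big(-\frac{\tau a}2+\Lambda(1+\tau)+\Lambda(1)+(V-2)\Lambda(0)\Big)d\zeta,$$

$$I=\Lambda'(1+\tau)-\Lambda'(1),\qquad J=\Lambda(1+\tau)-\Lambda(1)-\Lambda(\tau)+\Lambda(0).$$

Then

$$A_0=\int d\omega,\qquad A_1=\int I\,d\omega,\qquad W=\int2\Lambda''(1)e^{-J}d\omega.$$

By Lemma C.2, $\Lambda''$ is nonincreasing, so

$$J=\int_0^\tau\!\!\int_0^1\Lambda''(b+b')\,db'\,db\ \ge\ \int_0^\tau\Lambda''(b+1)\,db=I.$$

The lemma also gives $(1/\Lambda'')'\le1$, so

$$I\ge\int_0^\tau\frac{\Lambda''(1)}{1+b\Lambda''(1)}\,db=\log\big(1+\tau\Lambda''(1)\big).$$

Together these imply $\tau\Lambda''(1)e^{-J}\le1-e^{-I}$.

The function $l\mapsto l-1+e^{-l}$ is convex and vanishes at $0$, and $\omega$ has mass at most one. Jensen's inequality yields

$$G_2\ge\int(I-1+e^{-I})\,d\omega\ge A_1-1+e^{-A_1}\ge A_1^2/3.$$

The last step uses $0\le A_1\le1$, which holds by Step 3 and $p_1p_2\le e^{-|D|}$.

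*Step 5: A lower bound on $A_1$.* With probability at least $\binom V2^{-1}$, the logits $z_1$ and $z_2$ are the two largest. Then $R\le V-2$. So $\mathbb E(2+R)^{-2}\ge V^{-4}$.

Next, $k_R(l)\ge e^{-l}(2+R)^{-2}$. Since $\sigma\le B$, each of $X$ and $|D|$ is at most $a+1$ with probability $\gtrsim(1+B)^{-3}$. Hence

$$\min\{A_0,\,A_1/a\}\gtrsim e^{-a}V^{-4}(1+B)^{-3}.\tag{12}$$

Combining (11) with Steps 3 to 5 proves the lower bound. ∎

### C.3 The Fisher Matrix

At one step, list the token features as $\phi_1,\dots,\phi_V$, with the correct token first. Let $z_j=\langle\theta,\phi_j\rangle$ and $p=\operatorname{softmax}(z)$, and define

$$F(\theta)=\mathbb E\sum_{j<k}p_jp_k(\phi_j-\phi_k)(\phi_j-\phi_k)^\top.$$

**Lemma C.3.** *Let $w$ be a unit vector with $c=\langle w,u\rangle>0$, and let $F=F(Bw)$. Then $K^{-O(1)}I\preceq F\preceq VI$, and*

$$\frac{F^{-1}w}{w^\top F^{-1}w}=w-\lambda\,(u-cw)\quad\text{for some }\lambda\text{ with}\quad K^{-O(1)}c^2\le\lambda\le K^{O(1)}c^2.\tag{13}$$

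*Proof.* By (2), the logits at $\theta=Bw$ have the law in Appendix C.2, with $a=Bmc$.

For a unit vector $e$, we have $e^\top Fe\le\sum_j\mathbb E\langle e,\phi_j\rangle^2=V$.

For the lower bound, $Z=\langle e,\phi_1-\phi_2\rangle$ is Gaussian with $\mathbb EZ^2\ge2$. Either its variance or its squared mean is at least one. In both cases $\mathbb P(|Z|\le l)\le l$ for $l\le1/2$. Taking $l=A_0/2$ gives

$$e^\top Fe\ge\mathbb E[p_1p_2Z^2]\ge l^2(A_0-l)=A_0^3/8.$$

Now apply (12), whose bound on $A_0$ extends by continuity to $\sigma=0$.

Consider the reflection that fixes $\operatorname{span}(u,w)$ and negates its orthogonal complement. It preserves the law of the features and leaves the logits unchanged. So it commutes with $F$, and $F$ preserves $\operatorname{span}(u,w)$. If $w=u$, this proves (13) for any $\lambda$.

Otherwise, let $e$ be the unit vector along $u-cw$. Inverting the $2\times2$ block gives

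$$\frac{F^{-1}w}{w^\top F^{-1}w}=w-\frac{e^\top Fw}{e^\top Fe}\,e.$$

By Gaussian integration by parts,

$$F\theta=-\sum_j\mathbb E[\partial_j\mathcal E(z)\,\phi_j]=-\mathbb E[\partial_1\mathcal E]\,mu-\sum_j\mathbb E[\partial_{jj}\mathcal E]\;\Sigma\theta.$$

Here $\Sigma\theta=\theta-(a/V)mu$ and $e\perp\theta$. So (10) gives $e^\top F\theta=G(a)\,m\langle e,u\rangle$.

Since $\langle e,u\rangle e=u-cw$, equation (13) holds with $\lambda=G(a)m/(B\,e^\top Fe)$. Theorem 5.2 gives the bounds on $\lambda$. ∎

### C.4 From Sampled Responses to the Population Update

Suppose the judge in round $t$ is $\log\pi_{Bq}$, with $\|q\|\le1$. Self-rewarding has $q=w_t$, and the frozen judge has $q=w_0$. Let $\widehat g=(2nHB)^{-1}\sum_iS_i\Delta r_i$.

**Lemma C.4.** *Given $\theta_t$, with probability at least $1-\rho/T$,*

$$\|\widehat F-F(\theta_t)\|+\|\widehat g-F(\theta_t)q\|\le K^{O(1)}\epsilon_n.\tag{14}$$

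*Proof.* Along one response, let $s_h$ be the gradient of the log-probability of token $h$. Let $b_h$ be the judge's log-probability of that token.

The probability of reaching a prefix depends only on the features at its proper prefixes. By Assumption 3.1, given the history of the response, the current features therefore have one fixed law, up to relabeling the tokens. So the pairs $(s_h,b_h)$ are i.i.d. over $h$, with

$$\mathbb Es_h=0,\qquad\mathbb Es_hs_h^\top=F(\theta_t),\qquad\mathbb Es_hb_h=BF(\theta_t)q.$$

Given the prompt, the two responses are independent and each score has mean zero. Their cross terms therefore vanish, and

$$\mathbb E\widehat F=F(\theta_t),\qquad\mathbb E\widehat g=F(\theta_t)q.$$

For unit $e$,

$$|\langle e,s_h\rangle|\le2\max_j|\langle e,\phi_j\rangle|,\qquad|b_h|\le2B\max_j|\langle q,\phi_j\rangle|+\log V.$$

Both have sub-Gaussian norm $K^{O(1)}$. Their centered sums over $h$ have norm $\sqrt H\,K^{O(1)}$, and so do the differences between the two responses. Apply Fact C.1 to $(S_i,\Delta r_i)/\sqrt{2H}\in\mathbb R^{d+1}$. ∎

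### C.5 One Round of Training

**Lemma C.5.** *Let $w=w_t$ and $q$ be unit vectors with $c_t>0$ and $\langle q,w\rangle\ge1/2$. Assume (4) and (14), and put $F=F(\theta_t)$. Suppose that*

$$U:=q-\langle q,w\rangle\frac{F^{-1}w}{w^\top F^{-1}w}=\gamma\,(p-\langle p,w\rangle w)+E,$$

*where $p$ is a unit vector, $\langle p,w\rangle\ge0$ and $0\le\eta\gamma\le1/2$. Then $\|w_{t+1}\|=1$, and*

$$\|w_{t+1}-p\|\le(1-\eta\gamma/8)\|w-p\|+2\eta\|E\|+\eta K^{O(1)}\epsilon_n.$$

*Proof.* By (1), $w_{t+1}$ minimizes

$$\tfrac12(w'-w)^\top\widehat F(w'-w)-\eta\langle\widehat g,w'-w\rangle$$

over $\|w'\|\le1$. Let $\bar w$ be the minimizer when $(F,Fq)$ replaces $(\widehat F,\widehat g)$. By Lemma C.3, (4) and (14), both matrices have spectrum in $[1/\chi,\chi]$ for some $\chi=K^{O(1)}$.

The unconstrained minimizers are $w+\eta\widehat F^{-1}\widehat g$ and $w+\eta q$. Both lie outside the ball, because $\langle q,w\rangle\ge1/2$ and $\|\widehat F^{-1}\widehat g-q\|\le K^{O(1)}\epsilon_n<1/2$. So $w_{t+1}$ and $\bar w$ are unit vectors.

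*Step 1: The population step.* Put $D=\bar w-w$. Projection is nonexpansive in the norm defined by $F$, so $\|D\|\le\chi\eta$. The optimality condition reads

$$D=\eta q-\nu F^{-1}(w+D)$$

for some $\nu\ge0$. Since $\|w+D\|=1$, this forces $\nu\le2\chi^2\eta$.

Let $\Pi$ be the map $v\mapsto v-\langle v,w\rangle F^{-1}w/(w^\top F^{-1}w)$. It satisfies $\Pi q=U$, $\Pi F^{-1}w=0$ and $\|\Pi\|\le2\chi^2$. Hence $\Pi D=\eta U-\nu\Pi F^{-1}D$.

Also $\langle D,w\rangle=-\|D\|^2/2$, so $\|\Pi D-D\|\le\chi^2\|D\|^2/2$. It follows that

$$\|D-\eta U\|\le5\chi^5\eta\|D\|\le\|D\|/5,$$

and therefore $\|D-\eta U\|\le\eta\|U\|/4$.

*Step 2: Contraction.* Let $p_\perp=p-\langle p,w\rangle w$ and $l=\|w-p\|$. Since $\langle p,w\rangle\ge0$, we have $l^2/2\le\|p_\perp\|^2\le l^2$. Thus

$$\|w+\eta\gamma p_\perp-p\|^2=l^2-(2\eta\gamma-\eta^2\gamma^2)\|p_\perp\|^2\le(1-3\eta\gamma/4)\,l^2.$$

Take square roots and add the error from Step 1:

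$$\|\bar w-p\|\le(1-3\eta\gamma/8)\,l+\eta\|E\|+\frac\eta4(\gamma l+\|E\|)\le(1-\eta\gamma/8)\,l+2\eta\|E\|.$$

*Step 3: Sampling error.* Adding the first-order optimality inequalities of the two problems gives

$$\big\langle\widehat F(w_{t+1}-w)-\eta\widehat g-F(\bar w-w)+\eta Fq,\ w_{t+1}-\bar w\big\rangle\le0.$$

Therefore

$$\|w_{t+1}-\bar w\|\le\chi\big(\|\widehat F-F\|\,\|D\|+\eta\|\widehat g-Fq\|\big)\le\eta K^{O(1)}\epsilon_n.\qquad∎$$

### C.6 Conclusion of the Proof

With probability at least $1-\rho$, (14) holds in all $T$ rounds. Work on this event, and let $\alpha_t=\|w_t-u\|$. For unit $w_t$ we have $c_t=1-\alpha_t^2/2$.

Self-rewarding has $q=w_t$, so (13) gives $U=\lambda(u-c_tw_t)$. By (4), $\eta\lambda\le1/2$. Apply Lemma C.5 with $p=u$, $\gamma=\lambda$ and $E=0$. For a fixed $K_1=K^{O(1)}$, whenever $w_t$ is a unit vector with $c_t>0$, the next iterate is a unit vector and

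$$\alpha_{t+1}\le(1-\eta c_t^2/K_1)\,\alpha_t+\eta K_1\epsilon_n.\tag{15}$$

*Stage I: Leaving the initialization.* Put $\varsigma=\eta c_0^2/(4K_1)$. By (4), $\eta K_1\epsilon_n\le\varsigma/2$. As long as $c_t\ge c_0/2$, inequality (15) gives

$$\alpha_{t+1}\le(1-\varsigma)\alpha_t+\varsigma/2.$$

By induction, $\alpha_t\le\max\{\alpha_0,1/2\}$, so $c_t\ge c_0/2$ for every $t\le T$. Unrolling gives $\alpha_t\le2e^{-\varsigma t}+1/2$. This is at most $1$ for $t\ge T_0$, because $T_0\ge2/\varsigma$.

*Stage II: Convergence.* For $t\ge T_0$ we have $c_t\ge1/2$. So (15) yields

$$\alpha_T\le\exp\Big(-\frac{\eta(T-T_0)}{4K_1}\Big)+4K_1^2\epsilon_n.$$

This proves (6).

*Accuracy.* Write $b=mc/\sqrt{1-m^2c^2/V}$. From (3),

$$\frac{d\operatorname{acc}}{db}\le Ve^{-b^2/4},\qquad\frac{db}{dc}=m\,(1+b^2/V)^{3/2}.$$

So $\operatorname{acc}$ is $O(Vm)$-Lipschitz in $c$, and

$$\operatorname{acc}(1)^H-\operatorname{acc}(c_T)^H\lesssim HVm\,(1-c_T)=HVm\,\alpha_T^2/2.\qquad∎$$

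## D Proof of Theorem 4.1: Fixed Judges Fail

*Part 1.* Work on the event that (14) holds in all rounds, with $q=w_0$. Let $l_t=\|w_t-w_0\|$. Suppose that $w_t$ is a unit vector with $l_t\le c_0/2$. Then $c_0/2\le c_t\le3c_0/2$ and $\langle w_0,w_t\rangle\ge1/2$. By (13),

$$U=\big(w_0-\langle w_0,w_t\rangle w_t\big)+\langle w_0,w_t\rangle\,\lambda\,(u-c_tw_t).$$

Apply Lemma C.5 with $p=w_0$, $\gamma=1$ and $\|E\|\le K^{O(1)}c_0^2$. Since $\epsilon_n\le c_0^2$,

$$l_{t+1}\le(1-\eta/8)\,l_t+\eta K^{O(1)}c_0^2\le c_0/2.$$

The last inequality uses $c_0\le K^{-C}$. This closes the induction.

Greedy token accuracy is then at most $1/V+O(Vm\,c_0)\le1/2$. For sampling, $\mathbb Ep_1=1/V$ when the shift $a$ is zero, and $\partial p_1/\partial z_1\le1/4$. So token accuracy is at most $1/V+Bmc_t/4\le1/2$. Steps are independent, as in Lemma C.4, which gives the bound $2^{-H}$.

*Part 2.* The last argument shows that each sample from $\pi_0$ is correct with probability at most $2^{-H}$. Suppose $\theta_t=\theta_0$. Except with probability $\rho/T+2n2^{-H}$, the matrix $\widehat F$ is invertible and every reward is zero. Then $\theta_t$ is the unique minimizer in (1). Take a union bound over the rounds.

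*Part 3.* Take a union bound over the $N$ samples. ∎

## E Proof of Proposition 4.2: Realizable Rounds Only Sharpen

For additive features, the normalizing constants cancel between two responses to the same prompt. So $\Delta r_i=\langle\theta_t,S_i\rangle$, and the objective in (1) is a positive multiple of

$$\big(\theta-(1+\eta)\theta_t\big)^\top\widehat F\big(\theta-(1+\eta)\theta_t\big).$$

Equation (5) and the condition on $\nu$ are the Karush–Kuhn–Tucker conditions. If $\widehat F$ is invertible and $(1+\eta)\theta_t$ is feasible, it is the unique minimizer. Positive scaling preserves rankings. ∎

## F Proof of Theorem 6.1: Recovery under Light-Tailed Noise

Implied constants depend only on $L$. For $\|\theta\|\le1$, let

$$a=\sqrt V\langle\theta,u\rangle,\qquad\bar p=\operatorname{softmax}(ae_1),\qquad P=\bar p_1,\qquad Q=1-P.$$

We fix a large constant $a_*$, and then choose $C_L$ much larger. The accuracy hypothesis forces $V\ge C_L$.

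*Step 1: Comparison with the noiseless model.* Fix a position and put $\zeta_j=\langle\theta,\xi_j\rangle$. The token probabilities are $\bar p_j\omega_j$, where

$$\omega_j=\frac{e^{\zeta_j}}{\sum_k\bar p_ke^{\zeta_k}}.$$

By Jensen's inequality, $\big(\sum_k\bar p_ke^{\zeta_k}\big)^{\pm8}\le\sum_k\bar p_ke^{\pm8\zeta_k}$. So (7) and Cauchy–Schwarz give $\mathbb E\omega_j^{\pm4}\lesssim1$. In particular, $\mathbb E\omega_j\asymp1$ and $\mathbb E\omega_j\omega_k\asymp1$.

Consequently, token accuracy is $\asymp P$ and token error is $\asymp Q$. For $a\ge0$, two sampled tokens disagree with probability $\asymp1-\sum_j\bar p_j^2\asymp Q$.

Since $P\le e^a/(V-1)$, the hypothesis gives $a_0\ge a_*$. Whenever $a\ge a_*$, the quantity $VP\ge\frac12\min\{e^{a_*},V\}$ is as large a constant as we need.

*Step 2: The population matrix.* Given the prompt, the positions are sampled independently. So $F=\mathbb E\widehat F$ is the average over positions of

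$$\sum_{j<k}\bar p_j\bar p_k\,\mathbb E\big[\omega_j\omega_k(\phi_j-\phi_k)(\phi_j-\phi_k)^\top\big].$$

Only the pairs with $j=1$ have a component along $u$, and their total weight is $PQ$. In the decomposition $\mathbb Ru\oplus u^\perp$, Step 1 and Cauchy–Schwarz give

$$F_{uu}\asymp VPQ,\qquad\|F_{\perp u}\|\lesssim\sqrt VPQ,\qquad\|F_{\perp\perp}\|\lesssim Q.\tag{16}$$

*Step 3: Sampling error and stopping.* Each unit marginal of $S_i$ has sub-Gaussian norm $\lesssim H\sqrt V$. Apply Fact C.1 and Hoeffding's inequality. With probability at least $1-\rho$, the following hold in each of the first $T$ rounds:

- $\|\widehat F-F\|\le\varepsilon/\sqrt V$.
- The fraction of disagreeing pairs is within $\varepsilon/2$ of its mean.

Consider a round with $a_t\ge a_*$. If the procedure stops, then $Q\lesssim\varepsilon$. A union bound over positions gives the stated accuracy.

If it continues, then $Q\gtrsim\varepsilon$, and $\widehat F$ also satisfies (16). Let $\lambda_1$ be its largest eigenvalue. By interlacing, every other eigenvalue is at most $\|\widehat F_{\perp\perp}\|\le\lambda_1/4$.

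Let $e$ be its top unit eigenvector, signed so that $\langle e,u\rangle\ge0$. Then

$$(\lambda_1I-\widehat F_{\perp\perp})\,e_\perp=\langle e,u\rangle\widehat F_{\perp u}.$$

Hence $\|e-u\|\le C_1/\sqrt V$, where $C_1$ does not depend on $a_*$.

*Step 4: Growth of the signal.* Let $b=\langle\theta_t,e\rangle$ and $b^+=\langle\theta_{t+1},e\rangle$. We have $b>0$ once $a_*>C_1$. We claim that

$$b^+\ge\min\{5b/4,\ 3/4\}.$$

If $\nu=0$ in (5), then $b^+=(1+\eta)b\ge2b$.

Otherwise $\|\theta_{t+1}\|=1$ and $\theta_{t+1}=k(\widehat F)\theta_t$, where $k(\lambda)=(1+\eta)\lambda/(\lambda+\nu)$. The claim is immediate if $k(\lambda_1)\ge5/4$. If $k(\lambda_1)<5/4$, then $\eta\ge1$ forces $\nu>\lambda_1/2$, and

$$k(\lambda_1/4)=k(\lambda_1)\,\frac{\lambda_1+\nu}{\lambda_1+4\nu}\le\frac58.$$

So the part of $\theta_{t+1}$ orthogonal to $e$ has norm at most $5/8$. Since $b^+>0$, we get $b^+\ge\sqrt{39}/8>3/4$. This proves the claim.

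Returning to direction $u$,

$$a_{t+1}\ge\min\Big\{\frac54(a_t-C_1),\ \frac34\sqrt V\Big\}-C_1\ge\min\Big\{\frac98a_t,\ \frac12\sqrt V\Big\}.$$

In particular, $a_{t+1}\ge a_*$.

*Step 5: Termination.* In a round that continues, $\varepsilon\lesssim Q\le Ve^{-a_t}$. Therefore

$$a_t\le\log(V/\varepsilon)+O(1)<\sqrt V/2.$$

By Step 4, this can hold for only $O(\log\log(V/\varepsilon))$ rounds. ∎

## G Proofs of Corollaries 5.5 and 5.6

**Corollary 5.5.** The procedure is equivariant under invertible linear changes of the features, so we analyze it in coordinates where $\Gamma=I$.

The sample covariance at one prompt is

$$\frac1{V(V-1)}\sum_{j<k}(\phi_j-\phi_k)(\phi_j-\phi_k)^\top.$$

Apply Fact C.1 to each pair $(j,k)$ and take a union bound. With probability at least $1-\rho$, we get $\|\widehat\Gamma-I\|\le K^{O(1)}\epsilon_n$. The symmetric matrix

$$N=B^{-1}(\theta_0^\top\widehat\Gamma\theta_0)^{1/2}\,\widehat\Gamma^{-1/2}$$

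then satisfies $\|N-I\|\le K^{O(1)}\epsilon_n$.

In the variable $\tilde\theta=N^{-1}\theta$, the procedure is (1) on the ball of radius $B$, started on its boundary, with features $N\phi$. Its Fisher matrix is $NF(N\tilde\theta)N$.

The map $F$ is $K^{O(1)}$-Lipschitz, because its directional derivatives are expected third central moments of feature marginals. So this matrix is within $K^{O(1)}\epsilon_n$ of $F(\tilde\theta)$, and (14) holds for $\tilde\theta_t$. Appendices C.5 and C.6 use the data only through (14), so they apply to $\tilde\theta_t$.

Finally, $N$ changes directions by at most $K^{O(1)}\epsilon_n$. The initial cosine is thus at least $c_0/2$, and the final change of direction is absorbed in the second term of (6). ∎

**Corollary 5.6.** When $m=\sqrt V$, a union bound over the wrong tokens gives, for $c>0$,

$$1-\operatorname{acc}(c)\le V\exp\Big(-\frac{Vc^2}{4(1-c^2)}\Big).$$

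If $\|w_T-u\|^2\le1/(16\ell)$, then $c_T\ge1/2$ and $1-c_T^2\le1/(16\ell)$. The token error is then at most $Ve^{-\ell}=\delta/H$.

The quantities $K$, $\beta$ and $c_0$ depend only on $V$ and $B$. So $T$ and $n$ of the stated orders satisfy (4), ensure $T\ge T_0$, and make the right side of (6) at most $1/(4\sqrt\ell)$. The hypotheses of Theorem 4.1 hold for the same parameters. ∎
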